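\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rmrk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fh}{\widehat{f}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dis}{dis}

\begin{document}

\begin{center}
\textbf{Confidence Bands for Receiver Operating Characteristic Curves\\
of Gaussian Support Vector Machines}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
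A support vector machine (SVM) produces a receiver operating characteristic (ROC)
curve when it is refitted over a range of misclassification costs. Luckett et al.\
(2018) derived the asymptotic distribution of the training-sample sensitivity and
specificity along this curve. Their theorem is limited to linear and polynomial
decision functions, and it assumes that the unrestricted minimizer of the hinge risk
is such a function. For bounded covariates with a bounded density, we remove this
assumption and treat the Gaussian kernel, whose classifiers do not form a Donsker
class. We obtain a linear expansion that is uniform over all weights and over the
penalty, Gaussian limits, and a bootstrap band with asymptotically exact coverage.
No sample splitting or refitting is needed. For a fixed penalty it suffices that the
label and the covariates be dependent. The penalty may vanish as $n^{-\kappa}$ for
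any $\kappa<1/2$ if the risk score has a continuous distribution, and for any
$\kappa<1$ under a piecewise smoothness condition. The last range rests on a new
curvature inequality for the hinge risk. It improves the usual bound on the uniform
distance between the empirical and population SVMs from $(n\lambda^2)^{-1/2}$ to
$n^{\eps}(n\lambda)^{-1/2}$ for every $\eps>0$.
\end{abstract}

\section{Introduction}

A diagnostic rule is judged by its sensitivity and specificity, and the appropriate
balance between the two depends on the clinical setting. When several biomarkers are
combined by a support vector machine (SVM), this balance can be adjusted by giving
the two classes different weights (Veropoulos et al., 1999). Varying the weight
traces out a receiver operating characteristic (ROC) curve. Labelled patients are
often scarce, so one would like to fit the classifiers and assess the uncertainty in
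their ROC curve from the same sample.

Luckett et al.\ (2018) developed theory for this purpose. Their Theorem~2.1 gives a
Gaussian limit for the errors in the training-sample sensitivity and specificity,
indexed by the weight, and it is the basis of their bootstrap bands. The theorem has
two restrictions. First, the decision functions must be linear or polynomial, because
the proof uses the Vapnik--Chervonenkis property. This excludes the Gaussian kernel,
which performed best in most of their nonlinear simulations. Second, the minimizer of
the hinge risk over all measurable functions must belong to the model. With continuous
biomarkers and overlapping classes, this fails for every nontrivial optimal rule
(Remark~\ref{rm:spec}).

Other work on training-sample inference is also largely finite dimensional. Jiang et
al.\ (2008) gave confidence intervals for the error of SVMs with finite-dimensional
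kernels, and Koo et al.\ (2008) obtained a Bahadur representation for the linear SVM.
Laber and Murphy (2011) showed that probability mass on the decision boundary makes
the test error nonregular. Hsu and Lieli (2021) gave a functional limit theory for
in-sample ROC curves of parametric scores, and they exclude nonparametric estimators
with slower rates. For general kernels, Hable (2012) and Christmann and Hable (2013)
studied the asymptotic normality and the bootstrap of the decision function, with a
smooth loss and a penalty that does not vanish. Chen et al.\ (2022) replaced Donsker
conditions by leave-one-out stability of order $o(n^{-1/2})$ in $L^2$. For an
indicator, this requires that replacing one observation change a new patient's
classification with probability $o(1/n)$. The usual $O\{1/(n\lambda)\}$ stability of
the SVM decision function (Bousquet and Elisseeff, 2002) does not provide this. To our
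knowledge, asymptotic normality of the training-sample sensitivity of the Gaussian SVM
with a vanishing penalty has not been established even for one weight.

We give such a result, together with an expansion that holds simultaneously over the
weight and the penalty. It covers every penalty $\lambda_n=n^{-\kappa}$ that satisfies
the consistency conditions $\lambda_n\to0$ and $n\lambda_n\to\infty$ of Luckett et al.
We compare the fitted classifier with the population SVM at the same penalty, as
Cabannes and Vigogna (2022) did in a study of error rates under a hard margin
condition. Our argument has two new parts. We show, without a margin condition, that
the population SVM is very rarely close to zero. We also show that the hinge risk has
curvature of nearly $\sqrt{\lambda}$ around it, although the penalty alone supplies
only $\lambda$.

Section~\ref{sec:svm} describes the estimator, the main theorem and the confidence
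band. Section~\ref{sec:unif} contains the uniform consistency results on which they
depend. Section~\ref{sec:conc} discusses what remains open. All proofs are in
Appendix~A.

\section{Weighted Support Vector Machines}\label{sec:svm}

\subsection{ROC Curve Estimation}

We observe independent copies $(A_i,X_i)$, $i=1,\ldots,n$, of a label
$A\in\{-1,1\}$ and a covariate vector $X\in\R^p$. Write $\rho_a=\Pr(A=a)>0$ and
$\eta(x)=\Pr(A=1\mid X=x)$. \emph{Throughout, $X$ is bounded and has a bounded
Lebesgue density.} After rescaling, its support $S$ lies in $\cX=[-1,1]^p$. The
density of $X$ given $A=a$ is $\pi_a$, and $\|\cdot\|_\infty$ is the supremum norm on
$\cX$. The empirical measure is $\E_n$, and $\G_n=\sqrt n(\E_n-\E)$.

Let $\cH$, with norm $\|\cdot\|$, be the reproducing kernel Hilbert space of
$K(x,y)=\exp(-\gamma|x-y|^2)$ on $\R^p$, where $\gamma>0$ is fixed. For
$\theta=(\alpha,\lambda)\in[0,1]\times(0,1]$, set $w_1=\alpha$ and $w_{-1}=1-\alpha$.
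With the hinge loss $\phi(u)=\max(0,1-u)$, define
\[
J_\theta(f)=\E\,w_A\phi\{Af(X)\}+\lambda\|f\|^2,\qquad
\widehat J_\theta(f)=\E_n w_A\phi\{Af(X)\}+\lambda\|f\|^2 .
\]
Their unique minimizers over $\cH$ are the population SVM $f_\theta$ and the fitted
SVM $\fh_\theta$. Comparison with $f=0$ shows that both have norm at most
$\lambda^{-1/2}$.

A function $f$ defines the rule $D_f$, equal to $1$ where $f>0$ and to $-1$
elsewhere. Put
\[
s_a(f)=\Pr\{D_f(X)=a\mid A=a\},\qquad
\widehat s_a(f)=\frac{\E_n 1(A=a)1\{D_f(X)=a\}}{\E_n1(A=a)} .
\]
Thus $s_1$ is sensitivity and $s_{-1}$ is specificity. For a given $\lambda$, the true
ROC curve of the fitted classifiers is
$\alpha\mapsto\{1-s_{-1}(\fh_\theta),s_1(\fh_\theta)\}$. It is estimated by replacing
$s_a$ with $\widehat s_a$. The Bayes rule for the weight $\alpha$ is
$D^*_\alpha=\mathrm{sign}(\eta-1+\alpha)$.

\begin{rmrk}\label{rm:spec}
Let $0<\alpha<1$. On the set where $\eta\notin\{0,1-\alpha,1\}$, every unrestricted
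minimizer of the hinge risk equals $D^*_\alpha$ almost surely. An analytic function
that equals $1$, or $-1$, on a set of positive Lebesgue measure is constant. Hence, if
the former set has positive probability and no constant rule is optimal, neither a
polynomial nor a member of $\cH$ minimizes the hinge risk over all measurable
functions.
\end{rmrk}

\begin{rmrk}
The rules $D_f$, $f\in\cH$, shatter every finite set. A bound on $\|f\|$ does not
change this, because $D_f$ is invariant under positive scaling. Entropy bounds for
balls of $\cH$ therefore do not by themselves control $\widehat s_a-s_a$.
\end{rmrk}

\subsection{Confidence Bands}

We use three conditions on the distribution.
\begin{enumerate}
\item[(C1)] $X$ and $A$ are not independent.
\item[(C2)] The random variable $\eta(X)$ has no atoms.
\item[(C3)] There is a nonzero polynomial $Q$ such that every $x\in S$ with
$Q(x)\ne0$ has a neighborhood in $\R^p$ on which $\pi_1$ and $\pi_{-1}$ are positive
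and continuously differentiable and $\nabla\eta\neq0$.
\end{enumerate}
Level sets of a $C^1$ function with nonvanishing gradient are null, so (C3) implies
(C2), which implies (C1). Neither (C1) nor (C2) involves smoothness. In (C3), the zero
set of $Q$ absorbs the boundary of $S$, jumps of the densities and critical points of
$\eta$. For example, suppose that $S$ is a ball or a polytope and that the class
densities are positive and $C^1$ in its interior. Then (C3) holds if $\eta$ has
finitely many critical points or if $\mathrm{logit}\,\eta$ is a nonconstant
polynomial. This includes both simulation models of Luckett et al.\ (2018) once the
covariates are truncated to a box.

Let $\lambda_n\in(0,1]$ be the smallest penalty under consideration, and put
\[
\kappa=\limsup_{n\to\infty}\frac{\log(1/\lambda_n)}{\log n},\qquad
\Theta_n=[0,1]\times[\lambda_n,1].
\]
Define
\[
Z_{n,a}(\theta)=\sqrt n\,\{\widehat s_a(\fh_\theta)-s_a(\fh_\theta)\},\qquad
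\psi_{a,f}=\rho_a^{-1}1(A=a)\big[1\{D_f(X)=a\}-s_a(f)\big].
\]
Our main result says that, to first order, $Z_{n,a}$ behaves as though the
classifiers had been fixed before the data were seen.

\begin{thm}\label{thm:main}
Suppose that one of the following holds:
\[
\text{(a) (C1) and }\kappa=0;\qquad
\text{(b) (C2) and }\kappa<1/2;\qquad
\text{(c) (C3) and }\kappa<1 .
\]
Then, for every $M>0$,
\begin{equation}\label{eq:main}
\max_{a=\pm1}\ \sup_{\theta\in\Theta_n}
\big|Z_{n,a}(\theta)-\G_n\psi_{a,f_\theta}\big|=o_P\{(\log n)^{-M}\}.
\end{equation}
\end{thm}

The expansion gives the following limits. The one in part (ii) is the Gaussian limit
of Luckett et al.\ (2018, Theorem~2.1), now obtained without their specification
assumption.

\begin{cor}\label{cor:limit}
(i) Assume (C1) and fix $\lambda\in(0,1]$. Then $\{Z_{n,a}(\cdot,\lambda)\}_{a=\pm1}$
converges weakly in $\ell^\infty([0,1])^2$ to two independent centered Gaussian
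processes with covariances
$\E\,\psi_{a,f_{\alpha,\lambda}}\psi_{a,f_{\alpha',\lambda}}$.

(ii) Assume (b) or (c), and let $\lambda_n\to0$. Then
$\{Z_{n,a}(\cdot,\lambda_n)\}_{a=\pm1}$ converges, in finite-dimensional
distributions and in distribution in $L^2([0,1])^2$, to
\[
\alpha\mapsto\big[\rho_a^{-1/2}\,\mathbb B_a\{s_a(D^*_\alpha)\}\big]_{a=\pm1},
\]
where $\mathbb B_1$ and $\mathbb B_{-1}$ are independent Brownian bridges.
\end{cor}

The specification assumption can also be dropped for linear and polynomial kernels.

\begin{prop}\label{prop:poly}
Replace the Gaussian kernel by $(1+x^\intercal y)^d$, $d\ge1$. If some monomial of
degree at most $d$ has different means in the two classes and $\kappa<1/2$, then the
left side of \eqref{eq:main} is $O_P(n^{-c})$ for some $c>0$.
\end{prop}

We return to the Gaussian kernel and construct a band of level $1-\tau$, where
$0<\tau<1$. We use the exponential weights of Luckett et al.\ (2018) and a fixed-width
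band in the spirit of Campbell (1994).
\begin{enumerate}
\item Choose a nonempty, nonrandom set of penalties $\Lambda_n\subset[\lambda_n,1]$,
possibly a single value, and fit $\fh_\theta$ for $\theta\in[0,1]\times\Lambda_n$.
\item Draw independent standard exponential variables $\xi_1,\ldots,\xi_n$ and set
\[
s^\xi_a(f)=\E_n\xi1(A=a)1\{D_f(X)=a\}\big/\E_n\xi1(A=a).
\]
\item Let $\widehat c$ be the $(1-\tau)$-quantile, given the data, of
\[
T_n^*=\sqrt n\,\max_a\sup_{\theta\in[0,1]\times\Lambda_n}
|s^\xi_a(\fh_\theta)-\widehat s_a(\fh_\theta)|.
\]
\item Around each estimated ROC point, draw the square of half-side
$\widehat c/\sqrt n$.
\end{enumerate}

\begin{cor}\label{cor:band}
Under (a), (b) or (c),
\[
\Pr\Big\{|\widehat s_a(\fh_\theta)-s_a(\fh_\theta)|\le \widehat c/\sqrt n
\ \text{ for } a=\pm1\text{ and all }\theta\in[0,1]\times\Lambda_n\Big\}\to1-\tau .
\]
\end{cor}

Because the coverage is simultaneous, it remains asymptotically at least $1-\tau$
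when the operating point $\alpha$ and the penalty $\lambda\in\Lambda_n$ are selected
from the same data by any method, including cross-validation.

\section{Uniform Consistency}\label{sec:unif}

Theorem~\ref{thm:main} requires that $\fh_\theta$ and $f_\theta$ rarely differ in
sign. We first show that they are uniformly close, and then that $f_\theta$ is rarely
small.

Strong convexity gives
$J_\theta(f_\theta+h)-J_\theta(f_\theta)\ge\lambda\|h\|^2\ge\lambda\|h\|_\infty^2$.
This leads to the classical bound of order $(n\lambda^2)^{-1/2}$ for
$\fh_\theta-f_\theta$ (Steinwart and Christmann, 2008, Chapters 5 and 6), which is
uninformative when $\lambda\le n^{-1/2}$. The next result shows that the hinge loss,
although piecewise linear, contributes much more curvature. Write
\[
\beta=\min(\alpha,1-\alpha),\qquad \sigma=\max(\beta,\lambda).
\]

\begin{thm}\label{thm:curv}
Assume (C3). For every $\eps>0$ there is $c>0$ such that, for all $\alpha\in[0,1]$,
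$\lambda\in(0,1]$ and $h\in\cH$ with $\|h\|_\infty\le1$,
\[
J_\theta(f_\theta+h)-J_\theta(f_\theta)\ \ge\
c\,\sigma^{1/2}\lambda^{1/2+\eps}\,\|h\|_\infty^2 .
\]
\end{thm}

The curvature of the hinge risk is carried by the surfaces $\{f_\theta=\pm1\}$, as in
the linear case (Koo et al., 2008). Here these surfaces are unknown and change with
$\lambda$. The proof avoids describing them. It applies the first-order condition for
$f_\theta$ to a test function built from derivatives of $h^2$, and integrates by parts
against the class densities in the manner of Stein (1981). Since the two classes have
different scores $\nabla\log\pi_a$, a volume integral of $h^2$ with a definite sign
remains.

\begin{thm}\label{thm:sup}
Let $\eps>0$. Each of the following bounds holds simultaneously for all
$\theta\in\Theta_n$ with probability tending to one.
\begin{enumerate}
\item[(i)] If $\kappa<1/2$, then
$\|\fh_\theta-f_\theta\|_\infty\le n^\eps(n\lambda^2)^{-1/2}$.
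\item[(ii)] If (C3) holds and $\kappa<1$, then
$\|\fh_\theta-f_\theta\|_\infty\le n^\eps(n\lambda)^{-1/2}$.
\end{enumerate}
\end{thm}

Part (i) is a uniform form of the classical bound, and part (ii) is the improvement.
Near $\alpha=0$ and $\alpha=1$, the curvature in Theorem~\ref{thm:curv} is reduced by
the factor $\sigma^{1/2}$. The sampling noise is reduced by the same factor, so no
weights have to be excluded.

The next lemma is a version of the usual calibration argument for the hinge loss that
is uniform in $\alpha$.

\begin{lem}\label{lem:bayes}
Under (C2),
$\sup_{\alpha\in[0,1]}\Pr\{D^*_\alpha(X)f_{\alpha,\lambda}(X)\le1/2\}\to0$ as
$\lambda\to0$.
\end{lem}

Lemma~\ref{lem:bayes} has no rate. Nevertheless, together with analyticity it yields a
quantitative bound on the mass near the decision boundary.

\begin{thm}\label{thm:small}
Suppose that (C1) holds and $\kappa=0$, or that (C2) holds and $\kappa<1$. Then, for
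all $\eps,M>0$,
\[
\sup_{\theta\in\Theta_n}\Pr\{|f_\theta(X)|\le n^{-\eps}\}=o\{(\log n)^{-M}\}.
\]
\end{thm}

\section{Conclusion}\label{sec:conc}

The ROC curve of a weighted Gaussian SVM can be estimated, with asymptotically valid
simultaneous confidence bands, from the sample used to train it. The model need not
contain the minimizer of the hinge risk. Under (C3), the penalty can decrease as
$n^{-\kappa}$ for any $\kappa<1$.

Several questions remain. We assume bounded covariates with a bounded density, which
Luckett et al.\ (2018) do not. We also keep the distribution, the dimension and the
bandwidth fixed. The boundary case $\kappa=1$ is not covered, and we do not claim that
the ranges of $\kappa$ in Theorem~\ref{thm:main} are the largest possible. When
$\lambda_n\to0$, the expansion \eqref{eq:main} and the band are uniform in $\alpha$,
but we have not shown that the limit in Corollary~\ref{cor:limit}(ii) holds in
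$\ell^\infty([0,1])^2$. As in Chernozhukov et al.\ (2014), the band does not need such
a limit. Finally, our band covers sensitivity and specificity jointly at each weight.
Exact coverage of a vertical quantile band would require further regularity of the
fitted curve.

\section*{Appendix A}
\setcounter{thm}{0}
\renewcommand{\thethm}{A.\arabic{thm}}

Constants $c,C>0$ may change from line to line. They may depend on the distribution,
on $p$ and $\gamma$, and on fixed parameters such as $\eps$. They do not depend on
$n$, on $\theta$ or on the functions considered, and $o(1)$ terms are uniform in the
same sense. We take $n$ large, so that $\lambda_n\ge1/n$ when $\kappa<1$, and write
\[
\ell=\log n,\qquad m=\ell/\log\ell,\qquad V=\ell^{2p+3}.
\]
We repeatedly use that $C^m=n^{o(1)}$, and that $k^k=n^{s+o(1)}$ if $k=sm+O(1)$ with
$s>0$ fixed. Probabilities are outer probabilities where necessary.

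\subsection*{Analytic preliminaries}

Let $\omega(x)=\exp(-\gamma|x|^2)$. By Steinwart et al.\ (2006), $\cH$ consists of the
functions $f=\omega F$, where $F(x)=\sum_\nu c_\nu x^\nu$ and
\[
\|f\|^2=\sum_\nu c_\nu^2\,\nu!\,(2\gamma)^{-|\nu|}<\infty .
\]
On $\cX$ we have $|f|\le|F|\le e^{\gamma p}|f|$. Put
$|F|_R=\sum_\nu|c_\nu|R^{|\nu|}$. The Cauchy--Schwarz inequality gives
$|F|_R\le e^{\gamma pR^2}\|f\|$, and the $C^1(\cX)$ norm of $F$ is at most $C|F|_2$.

For $x\in\cX$, write $F(x+u)=\sum_\nu d_\nu(x)u^\nu$. Then
$\sum_\nu|d_\nu(x)|R^{|\nu|}\le|F|_{R+1}$. Taking $R=\sqrt j$ gives, for $j\ge9$,
\begin{equation}\label{eq:tail}
\sum_{|\nu|>j}|d_\nu(x)|3^{|\nu|}\le(3/\sqrt j)^j|F|_{\sqrt j+1}
\le C^jj^{-j/2}\|f\| .
\end{equation}
We record two consequences. Let $F^\circ$ be the Taylor polynomial of $F$ at $0$ of
degree $\lceil20m\rceil$, and let $\cB_n=\{f\in\cH:\|f\|\le n\}$. Then
\begin{equation}\label{eq:taylor}
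|F-F^\circ|_3\le n^{-8}\qquad(f\in\cB_n).
\end{equation}
Next, define $\mu_j(f)=\inf_{x\in S}\max_{|\nu|\le j}|d_\nu(x)|$. Since
$\|f\|_\infty\le\sum_\nu|d_\nu(x)|3^{|\nu|}$ for every $x\in\cX$,
\begin{equation}\label{eq:mu}
\mu_j(f)\ge3^{-j}(j+1)^{-p}\big(\|f\|_\infty-C^jj^{-j/2}\|f\|\big).
\end{equation}

For polynomials $U,U'$ of degree at most $k$, where $k\ge1$,
\begin{gather}
\|U\|_\infty\le|U|_1\le C^k\|U\|_\infty,\label{eq:coef}\\
\|\omega UU'\|\le C^k\|\omega U\|\|\omega U'\|,\quad
\|\omega\,\partial_iU\|\le C^k\|\omega U\|,\quad
\|\omega U\|\le C^kk^{k/2}|U|_1.\label{eq:alg}
\end{gather}
To obtain \eqref{eq:coef}, expand $U$ in products of Chebyshev polynomials. There are
at most $(k+1)^p$ terms, each coefficient is at most $2^p\|U\|_\infty$ in absolute
value, and each product has $|\cdot|_1\le3^k$. The bounds \eqref{eq:alg} follow from
the formula for the norm, using $(\nu+\nu')!\le2^{|\nu|+|\nu'|}\nu!\,\nu'!$ and
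$\nu!\le k^k$. We also use the Remez inequality of Brudnyi and Ganzburg (1973): for
$E\subset\cX$ of Lebesgue measure $|E|>0$,
\begin{equation}\label{eq:remez}
\|U\|_\infty\le(4p|\cX|/|E|)^k\sup_E|U| .
\end{equation}

\begin{lem}\label{lem:sub}
Let $f\in\cH$, let $k\ge j\ge1$ be integers, and let $0<r\le1$ and $t\ge\|f\|r^k$. If
$\mu_j(f)>0$, then
\[
\Pr\{|f(X)|\le t\}\le C\big[t/\{\mu_j(f)r^j\}\big]^{1/k},
\]
where $C$ does not depend on $j$, $k$, $r$ or $t$.
\end{lem}

\begin{proof}
Fix $x\in S$ and put $U(u)=\sum_{|\nu|\le k}d_\nu(x)r^{|\nu|}u^\nu$. For $u\in\cX$,
$|F(x+ru)-U(u)|\le|F|_2r^k\le Ct$. Thus $|U(u)|\le Ct$ whenever $x+ru\in S$ and
$|f(x+ru)|\le t$. By \eqref{eq:coef}, $\|U\|_\infty\ge C^{-k}\mu_j(f)r^j$. By
\eqref{eq:remez}, the set of such $u$ has measure at most
$C[t/\{\mu_j(f)r^j\}]^{1/k}$. Now cover $S$ by at most $Cr^{-p}$ cubes $x+r\cX$ with
$x\in S$, and use the bound on the density.
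\end{proof}

The first part of the next lemma is a standard type of covering bound (compare Zhou,
2002). The second part will allow us to transfer it to classifiers. Put
\[
t_n=\exp(-10\ell^2),\qquad\cF_n=\{f\in\cB_n:\|f\|_\infty\ge1/n\}.
\]

\begin{lem}\label{lem:net}
(i) Every subset of $\cB_n$ contains a $t_n$-net for $\|\cdot\|_\infty$ with at most
$e^V$ elements. (ii) Every $f\in\cF_n$ satisfies $\Pr\{|f(X)|\le t_n\}\le1/n$.
\end{lem}

\begin{proof}
(i) By \eqref{eq:tail}, truncation at degree $\lceil\ell^2\rceil$ changes each
$f\in\cB_n$ by at most $t_n/4$ on $\cX$. The truncations lie in a
$\|\cdot\|_\infty$-ball of radius $n+1$ in a space of dimension at most $C\ell^{2p}$.
A volume argument therefore covers $\cB_n$ by $\exp(C\ell^{2p+2})\le e^V$ balls of
radius $t_n/2$. Choose one point of the subset in each ball that meets it.

(ii) With $j=\lceil\ell\rceil$, \eqref{eq:mu} gives $\mu_j(f)\ge n^{-3}$. Apply
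Lemma~\ref{lem:sub} with $k=2j$, $r=n^{-4}$ and $t=nr^k\ge t_n$. The resulting bound
is $Cn^{2/j}r^{1/2}\le Cn^{-2}$.
\end{proof}

\subsection*{The population SVM}

\begin{lem}\label{lem:pop}
Let $f=\omega F=f_\theta$.
\begin{enumerate}
\item[(i)] For all $q,h\in\cH$,
\begin{align}
2\lambda\langle f,q\rangle&=\E\big[w_AA\,1\{Af(X)<1\}\,q(X)\big],\label{eq:foc}\\
J_\theta(f+h)-J_\theta(f)&=\E\,w_Ab_A(X)+\lambda\|h\|^2,\label{eq:breg}
\end{align}
where $b_a=\phi(af+ah)-\phi(af)+ah\,1(af<1)\ge0$.
\item[(ii)] $J_\theta(f)\le C\sigma$ and $\E\,w_A1\{Af(X)<1\}\le C\sigma$.
\item[(iii)] Under (C1), $\|f\|_\infty\ge c$.
\item[(iv)] Under (C2), $|F|_2\le C^m$ whenever $\lambda\ge1/n$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The function $f$ is analytic and vanishes at infinity, so the sets $\{f=\pm1\}$
are null. Differentiating $J_\theta$ at its minimizer, by dominated convergence, gives
\eqref{eq:foc}. Taking $q=h$ then gives \eqref{eq:breg}. Convexity of $\phi$ gives
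$b_a\ge0$.

(ii) By symmetry, assume $\alpha\le1/2$. The function $g=e^{\gamma p}\omega\in\cH$
satisfies $1\le g\le C$ on $\cX$. Hence
$J_\theta(f)\le J_\theta(-g)\le C(\alpha+\lambda)\le C\sigma$, and so
$\lambda\|f\|\le C\sqrt{\lambda\sigma}\le C\sigma$. Equation \eqref{eq:foc} with $q=g$
gives
\[
(1-\alpha)\Pr\{A=-1,\,Af(X)<1\}\le C\alpha+2\lambda\|f\|\|g\|\le C\sigma .
\]
The class $A=1$ contributes at most $\alpha\le\sigma$.

(iii) If $\|f\|_\infty<1$, then \eqref{eq:foc} says that $2\lambda f=g_\alpha$, where
$g_\alpha=\E\,w_AA\,K(X,\cdot)$. This is the convolution of a Gaussian with
$\alpha\rho_1\pi_1-(1-\alpha)\rho_{-1}\pi_{-1}$. Under (C1), the latter function is
nonzero for every $\alpha$. Taking Fourier transforms shows that the analytic function
$g_\alpha$ is nonzero. Thus $\|g_\alpha\|_\infty$ is positive and continuous on
$[0,1]$. The claim follows because $\lambda\le1$.

(iv) If $\beta\le\lambda$, then (ii) gives $\|f\|\le C$, which suffices. Otherwise (ii)
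gives
\[
\E\big[\min\{\eta(X),1-\eta(X)\}|f(X)|\big]\le\E\,\phi\{Af(X)\}
\le J_\theta(f)/\beta\le C .
\]
Under (C2), $\min(\eta,1-\eta)\ge c$ with probability at least $3/4$. By Markov's
inequality, $|f|\le C$ on a subset of $S$ of probability at least $1/2$, and hence of
Lebesgue measure at least $c$. By \eqref{eq:taylor}, $|F^\circ|\le C$ on that set. Now
\eqref{eq:remez} and \eqref{eq:coef} give $|F^\circ|_2\le C^m$, and \eqref{eq:taylor}
gives the same bound for $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curv}]
Write $f=f_\theta$, $t=\|h\|_\infty\in(0,1]$ and
$\Delta=J_\theta(f+h)-J_\theta(f)$. No data are involved, so in this proof we set
$n=\lceil1/\lambda\rceil$. The bound $\Delta\ge\lambda\|h\|^2\ge\lambda t^2$ proves the
claim if $\lambda$ is bounded away from zero, if $\beta\le\lambda$, or if $\|h\|>nt$.
We may therefore assume that $n$ is large, $\sigma=\beta>\lambda$ and $h/t\in\cB_n$.

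Write $h=\omega H$ and $U=H^\circ$. Then $\|\omega U\|\le\|h\|$. By \eqref{eq:taylor},
\eqref{eq:coef} and Lemma~\ref{lem:pop}(iv),
\begin{equation}\label{eq:sizes}
\|U\|_\infty\ge t/2,\quad \|H-U\|_{C^1}\le Cn^{-8}t,\quad
\|U\|_{C^1}+\|h\|_{C^1}\le C^mt,\quad\|f\|_{C^1}\le C^m,
\end{equation}
where the $C^1$ norms are taken on $\cX$.

\emph{Step 1: a weight that suppresses the irregular set.}
The set $\Omega=S\cap\{Q\ne0\}$ is nonempty and, by (C3), open. Since $S$ is compact,
$Q$ is not constant. Normalize $Q$ so that $|Q|_1=1$, and put
\[
j=\Big\lceil\frac{\eps m}{2\deg Q}\Big\rceil,\qquad\chi=Q^{2j},\qquad
G=\omega U^2\chi,\qquad\widetilde G=\omega H^2\chi=h^2\chi/\omega .
\]
Fix a closed ball $B_0\subset\Omega$, and let $c_0=\min_{B_0}|Q|>0$. By
\eqref{eq:remez} and \eqref{eq:sizes}, $|H|\ge C^{-m}t$ on at least half of $B_0$.
Hence there is a constant $C_1$ such that
\begin{equation}\label{eq:bulk}
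\int_{B_0}\widetilde G\ge C_1^{-m}t^2 .
\end{equation}
For $0<\delta\le1$ we have $|G|+|\nabla G|\le C_2^m\delta^{2j-1}t^2$ on
$\cX\cap\{|Q|\le\delta\}$, with $C_2$ independent of $\delta$. Since $j/m$ is bounded
below, we can fix $\delta\in(0,c_0)$ so small that, for all large $n$,
\begin{equation}\label{eq:bad}
|G|+|\nabla G|\le(2C_1)^{-m}t^2\quad\text{on }\cX\cap\{|Q|\le\delta\}.
\end{equation}
Choose a $C^1$ function $\zeta:\R^p\to[0,1]$ with compact support in $\Omega$ that
equals $1$ on a neighborhood of the compact set $S\cap\{|Q|\ge\delta\}$. On
$\mathrm{supp}\,\zeta$, both densities are $C^1$ and bounded away from zero.

\emph{Step 2: the test function.}
There are a polynomial vector field $v$ and a polynomial $v_0$ such that
\begin{equation}\label{eq:score}
a\,(v\cdot\nabla\log\pi_a-v_0)\ge1\quad\text{on }\mathrm{supp}\,\zeta,\qquad a=\pm1 .
\end{equation}
Indeed, $y=\nabla\log\pi_1-\nabla\log\pi_{-1}=\nabla\,\mathrm{logit}\,\eta$ is
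continuous and nonzero there. The continuous choices $v=4y/|y|^2$ and
$v_0=v\cdot(\nabla\log\pi_1+\nabla\log\pi_{-1})/2$ make the left side of
\eqref{eq:score} equal to $2$, and we approximate them uniformly by polynomials. Note
that $\delta$, $\zeta$, $v$ and $v_0$ do not depend on $\theta$ or $h$.

Define $\cL g=\dv(gv)+v_0g$, and put $q=\cL G$ and
$\widetilde q=\cL(\zeta\widetilde G)$. Then
\[
q=\omega\big\{\dv(U^2\chi v)+(v_0-2\gamma\,x\cdot v)U^2\chi\big\}
\]
is $\omega$ times a polynomial of degree $O(m)$, so $q\in\cH$. The polynomial $\chi$
has degree $\eps m+O(1)$ and $|\chi|_1\le1$. Thus \eqref{eq:alg} gives
$\|q\|\le n^{\eps/2+o(1)}\|h\|^2$. Using $\lambda\|f\|^2\le C\beta$ and
$\lambda\|h\|^2\le\Delta$, we get
\begin{equation}\label{eq:pen}
2\lambda|\langle f,q\rangle|\le n^{\eps/2+o(1)}(\beta/\lambda)^{1/2}\Delta .
\end{equation}
Moreover, $q-\widetilde q=\cL\{(1-\zeta)G\}+\cL\{\zeta(G-\widetilde G)\}$. By
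\eqref{eq:bad} and \eqref{eq:sizes},
\[
\sup_S|q-\widetilde q|\le C\{(2C_1)^{-m}+C^mn^{-8}\}t^2=o(C_1^{-m}t^2).
\]
It follows from \eqref{eq:foc} and Lemma~\ref{lem:pop}(ii) that
\begin{equation}\label{eq:foc2}
2\lambda\langle f,q\rangle
=\sum_aw_a\rho_a\int_{\{af<1\}}a\pi_a\widetilde q+o(\beta C_1^{-m}t^2).
\end{equation}

\emph{Step 3: a volume term with a definite sign.}
Let $\Psi_a=\pi_a\zeta\chi v/\omega$. This is a compactly supported $C^1$ vector field
with $\|\Psi_a\|_{C^1}\le Cm$. By the product rule and \eqref{eq:score},
\[
a\pi_a\widetilde q
=a\dv(h^2\Psi_a)-a(v\cdot\nabla\log\pi_a-v_0)\,\pi_a\zeta\widetilde G
\le a\dv(h^2\Psi_a)-\pi_a\zeta\widetilde G .
\]
Every point belongs to $\{af<1\}$ for at least one $a$. Also $w_a\ge\beta$,
$\widetilde G\ge0$, and $\zeta=1$ on $B_0$. Substituting in \eqref{eq:foc2} and using
\eqref{eq:bulk}, we obtain
\begin{equation}\label{eq:key}
c\beta C_1^{-m}t^2\le\sum_aw_a\rho_a|I_a|+2\lambda|\langle f,q\rangle|,
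\qquad I_a=\int_{\{af<1\}}\dv(h^2\Psi_a).
\end{equation}

\emph{Step 4: the boundary terms.}
Fix $a$, and put $g=1-af$ and $z=ah$. Denoting positive and negative parts by
subscripts, define
\[
\Phi=z_+\min(2g_+,z_+)+z_-(z_--2g_-)_+,\qquad E=\{z\ne0,\ 0<g/z<1/2\}.
\]
The function $\Phi$ is locally Lipschitz on $\R^p$, so $\int\dv(\Phi\Psi_a)=0$.
Therefore
\[
I_a=\int\big\{1(g>0)\dv(z^2\Psi_a)-\dv(\Phi\Psi_a)\big\}.
\]
Outside $E$ and the null set $\{g=0\}$, we have $\Phi=z^2$ where $g>0$ and $\Phi=0$
where $g<0$. Lipschitz functions that agree on a set have the same gradient almost
everywhere on that set. Hence the integrand vanishes almost everywhere outside $E$.

On the open set $E$, $\Phi=2zg$ where $z>0$ and $\Phi=z^2-2zg$ where $z<0$. The
integrand there is $\pm\dv\{(z^2-2zg)\Psi_a\}$, whose absolute value is at most
\[
2|z|(|\nabla z|+|\nabla g|)|\Psi_a|+z^2|\dv\Psi_a|
\le n^{o(1)}|z|\,1_{\mathrm{supp}\,\zeta}
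\]
by \eqref{eq:sizes}. On $E$ we also have $b_a=|z-g|\ge|z|/2$. Since $\pi_a\ge c$ on
$\mathrm{supp}\,\zeta$, it follows that $|I_a|\le n^{o(1)}\int b_a\pi_a$. By
\eqref{eq:breg}, $\sum_aw_a\rho_a|I_a|\le n^{o(1)}\Delta$.

Inserting this bound and \eqref{eq:pen} in \eqref{eq:key}, and recalling that
$\beta>\lambda$, gives $\beta t^2\le n^{\eps/2+o(1)}(\beta/\lambda)^{1/2}\Delta$. Thus
$\Delta\ge\lambda^\eps(\beta\lambda)^{1/2}t^2$ for all sufficiently small $\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bayes}]
Let $R_\alpha(f)=\E\,w_A\phi\{Af(X)\}$. Its infimum over measurable functions is
$R_\alpha^*=2\,\E\min\{\alpha\eta,(1-\alpha)(1-\eta)\}$, attained at $D_\alpha^*$. Both
$R^*_\alpha$ and, for fixed $g\in\cH$, $R_\alpha(g)$ are continuous in $\alpha$. The
space $\cH$ contains $\omega$ times every polynomial, so it is dense in $L^1$ of the
law of $X$. By compactness, for each $\eps>0$ there are finitely many $g_i\in\cH$ with
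$\min_iR_\alpha(g_i)\le R_\alpha^*+\eps$ for all $\alpha$. Since
$R_\alpha(f_{\alpha,\lambda})\le R_\alpha(g_i)+\lambda\|g_i\|^2$, we conclude that
\[
e(\lambda)=\sup_\alpha\{R_\alpha(f_{\alpha,\lambda})-R_\alpha^*\}\to0
\qquad(\lambda\to0).
\]
As a function of $u=D^*_\alpha(x)f(x)$, the conditional hinge risk at $x$ is
nonincreasing on $(-\infty,1]$, with slope $-|\eta(x)-1+\alpha|$ on $[-1,1]$. Its
excess is therefore at least $|\eta(x)-1+\alpha|/2$ when $u\le1/2$. For any
$\delta>0$, the probability in the lemma is thus at most
$\sup_y\Pr\{|\eta(X)-y|\le\delta\}+2e(\lambda)/\delta$. Under (C2), the first term
tends to zero with $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
We first show that, for each fixed $s\in(0,1)$ and all large $n$,
\begin{equation}\label{eq:flat}
\mu_j(f_\theta)\ge n^{-s}\quad\text{for all }\theta\in\Theta_n,
\qquad\text{where }j=\lceil sm\rceil .
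\end{equation}
If $\lambda\ge n^{-s/2}$, then $C^jj^{-j/2}\|f_\theta\|\le n^{-s/4+o(1)}$. In this case
\eqref{eq:flat} follows from \eqref{eq:mu} and Lemma~\ref{lem:pop}(iii). When
$\kappa=0$, this covers all of $\Theta_n$.

Now let $1/n\le\lambda<n^{-s/2}$ and assume (C2). By Lemma~\ref{lem:pop}(iv),
$f_\theta=\omega F$ with $|F|_2\le C_0^m$. Fix $r_0\in(0,1)$ with $C_0r_0^s\le1/2$.
Since $S$ is the compact support of $X$, $\inf_{x\in S}\Pr(X\in x+r_0\cX)>0$. By
Lemma~\ref{lem:bayes}, for large $n$ each of these cubes therefore contains a point at
which $|F|>1/2$. On $x+r_0\cX$, the terms of degree greater than $j$ in the expansion
of $F$ at $x$ sum to at most $C_0^mr_0^j\le2^{-m}$ in absolute value. Hence
$\mu_j(f_\theta)\ge(j+1)^{-p}/4$, which proves \eqref{eq:flat}.

We may assume $\eps<1$. Given $L\ge1$, take
\[
s=\frac{\eps}{2(L+1)},\qquad r=\ell^{-L},\qquad k=\lceil2m/L\rceil\ge j,\qquad
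t=n^{-\eps}.
\]
Then $\|f_\theta\|r^k\le n^{1/2}n^{-2}\le t$ and
$\mu_j(f_\theta)r^j\ge n^{-s-Ls-o(1)}=n^{-\eps/2-o(1)}$. Lemma~\ref{lem:sub} gives
\[
\Pr\{|f_\theta(X)|\le n^{-\eps}\}\le C\big(n^{-\eps/2+o(1)}\big)^{1/k}
=\ell^{-\eps L/4+o(1)} .
\]
The theorem follows because $L$ is arbitrary.
\end{proof}

\subsection*{The fitted SVM}

We use Bernstein's inequality in the following form (Boucheron et al., 2013,
Theorem~2.10). Let $u$ be a function of $(A,X)$ with $|u|\le B$. Let $\xi$ be either
identically $1$ or an independent standard exponential variable. Then, with
probability at least $1-2e^{-3V}$,
\begin{equation}\label{eq:bern}
|(\E_n-\E)\xi u|\le C\big\{(V\,\E u^2/n)^{1/2}+BV/n\big\}.
\end{equation}
With probability tending to one, it therefore holds simultaneously for any $Ce^{2V}$
given functions.

\begin{proof}[Proof of Theorem~\ref{thm:sup}]
For $f,g\in\cB_n$, put $t=\|g-f\|_\infty$ and
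$u_a=1(A=a)[\phi\{ag(X)\}-\phi\{af(X)\}]$. Then $|u_a|\le t$ and
$\E u_a^2\le t\,\E|u_a|$. Apply \eqref{eq:bern} to all pairs in a $t_n$-net of $\cB_n$.
Moving $f$ and $g$ to the net changes $u_a$ and $t$ by at most $2t_n$, and
$t_n\le t/n$ when $t\ge1/n$. Hence, with probability tending to one,
\begin{equation}\label{eq:incr}
|(\E_n-\E)u_a|\le C\big\{(Vt\,\E|u_a|/n)^{1/2}+Vt/n\big\}
\end{equation}
for both $a$ and all $f,g\in\cB_n$ with $t\ge1/n$. We work on this event, which does
not involve $\theta$.

Take $f=f_\theta$, and let $g$ be the point on the segment from $f_\theta$ to
$\fh_\theta$ with $t=\min(1,\|\fh_\theta-f_\theta\|_\infty)$. There is nothing to prove
if $t<1/n$. Convexity gives $\widehat J_\theta(g)\le\widehat J_\theta(f)$. By
\eqref{eq:incr} and $w_a\le\sqrt{w_a}$, the difference
$\Delta=J_\theta(g)-J_\theta(f)$ therefore satisfies
\begin{equation}\label{eq:basic}
\Delta\le C\big\{(VtW/n)^{1/2}+Vt/n\big\},\qquad W=\sum_aw_a\E|u_a| .
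\end{equation}
For (i), use $W\le t$ and $\Delta\ge\lambda t^2$ to get
$t\le C\{V/(n\lambda^2)\}^{1/2}$.

For (ii), take $h=g-f$ in \eqref{eq:breg} and note that
$|u_a|\le1(A=a)\{b_a+t\,1(af<1)\}$. Lemma~\ref{lem:pop} gives $W\le\Delta+C\sigma t$.
Insert this in \eqref{eq:basic} and absorb $\Delta$ into the left side by the
arithmetic--geometric mean inequality. As $\sigma\ge1/n$,
\[
\Delta\le Ct\big\{(V\sigma/n)^{1/2}+V/n\big\}\le CtV(\sigma/n)^{1/2}.
\]
Theorem~\ref{thm:curv}, applied with $\eps/2$, now gives
$t\le CVn^{\eps/2}(n\lambda)^{-1/2}$.

It suffices to consider small $\eps$. In both cases the bound on $t$ then tends to
zero uniformly on $\Theta_n$, so $t=\|\fh_\theta-f_\theta\|_\infty$.
\end{proof}

Let $\dis(f,g)=\Pr\{D_f(X)\ne D_g(X)\}$, and fix a nonrandom $t_n$-net
$\cN_n\subset\cF_n$ of $\cF_n$ with at most $e^V$ elements.

\begin{lem}\label{lem:equi}
For either choice of $\xi$, with probability tending to one, all $f,g\in\cF_n$ and both
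$a$ satisfy
\[
|\G_n\xi(\psi_{a,f}-\psi_{a,g})|\le C\big[\{V\dis(f,g)\}^{1/2}+V/\sqrt n\big],
\qquad|\G_n\xi\psi_{a,f}|\le C\sqrt V .
\]
\end{lem}

\begin{proof}
The functions $\psi_{a,f}$ are bounded and centered, and
\begin{equation}\label{eq:psi}
|\psi_{a,f}-\psi_{a,g}|\le C\big[1\{D_f(X)\ne D_g(X)\}+\dis(f,g)\big].
\end{equation}
Thus \eqref{eq:bern} gives both claims on $\cN_n$. By \eqref{eq:bern} and
Lemma~\ref{lem:net}(ii), we may also assume that $\E_n\xi\le2$ and that
$\E_n\xi1\{|g(X)|\le t_n\}\le CV/n$ for all $g\in\cN_n$. If $f\in\cF_n$ is within $t_n$
of $g\in\cN_n$, then $D_f=D_g$ on $\cX\cap\{|g|>t_n\}$. Hence $\dis(f,g)\le1/n$, and
\eqref{eq:psi} gives $|\G_n\xi(\psi_{a,f}-\psi_{a,g})|\le CV/\sqrt n$. The triangle
inequality extends both claims to $\cF_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We treat both choices of $\xi$ together, noting that $s_a^\xi=\widehat s_a$ when
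$\xi\equiv1$. For every $f$,
\[
\sqrt n\{s^\xi_a(f)-s_a(f)\}=\frac{\rho_a}{\E_n\xi1(A=a)}\;\G_n\xi\psi_{a,f}.
\]
The first factor is $1+O_P(n^{-1/2})$ and does not depend on $f$.

In each of the cases (a)--(c), Theorem~\ref{thm:sup} provides $\eps>0$ such that
$\sup_{\Theta_n}\|\fh_\theta-f_\theta\|_\infty\le n^{-\eps}$ with probability tending
to one. On this event, $f_\theta$ and $\fh_\theta$ lie in $\cF_n$ by
Lemma~\ref{lem:pop}(iii), and
\[
\dis(\fh_\theta,f_\theta)\le\Pr\{|f_\theta(X)|\le n^{-\eps}\}.
\]
By Theorem~\ref{thm:small}, the right side is uniformly smaller than every power of
$1/\ell$. Since $V$ is a fixed power of $\ell$, Lemma~\ref{lem:equi} yields
\begin{equation}\label{eq:both}
\max_a\sup_{\theta\in\Theta_n}
\big|\sqrt n\{s^\xi_a(\fh_\theta)-s_a(\fh_\theta)\}-\G_n\xi\psi_{a,f_\theta}\big|
=o_P(\ell^{-M})
\end{equation}
for every $M$. The case $\xi\equiv1$ is \eqref{eq:main}.
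\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
(i) Here constants may depend on $\lambda$. On the ball of radius $\lambda^{-1/2}$,
$J_{\alpha,\lambda}(f)$ is uniformly Lipschitz in $\alpha$. Therefore
\begin{equation}\label{eq:holder}
\lambda\|f_{\alpha',\lambda}-f_{\alpha,\lambda}\|^2\le
J_{\alpha,\lambda}(f_{\alpha',\lambda})-J_{\alpha,\lambda}(f_{\alpha,\lambda})
\le C|\alpha-\alpha'| .
\end{equation}
By \eqref{eq:mu} and Lemma~\ref{lem:pop}(iii), there is a fixed $j$ with
$\inf_\alpha\mu_j(f_{\alpha,\lambda})>0$. For $0<t\le1$, Lemma~\ref{lem:sub} with
$k=2j$ and $r=(t\sqrt\lambda)^{1/k}$ gives
$\Pr\{|f_{\alpha,\lambda}(X)|\le t\}\le Ct^{1/(4j)}$. Let $\alpha$ range over a grid of
mesh $ct^2$. By \eqref{eq:holder}, the corresponding brackets
$[1(f_{\alpha,\lambda}>t),1(f_{\alpha,\lambda}>-t)]$ cover all the indicators
$1(f_{\alpha',\lambda}>0)$. The bracketing numbers of the class
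$\{\psi_{a,f_{\alpha,\lambda}}\}$ thus grow polynomially, so the class is Donsker (van
der Vaart, 1998, Theorem~19.5). Now apply Theorem~\ref{thm:main}(a). The two limits are
independent because $\psi_{1,f}\psi_{-1,g}=0$.

(ii) By Lemma~\ref{lem:bayes} and \eqref{eq:psi},
$\sup_\alpha\E\{\G_n(\psi_{a,f_{\alpha,\lambda_n}}-\psi_{a,D_\alpha^*})\}^2\to0$.
Together with \eqref{eq:main}, this shows that
$Z_{n,a}(\alpha,\lambda_n)-\G_n\psi_{a,D^*_\alpha}$ tends to zero in probability, both
for each $\alpha$ and in $L^2([0,1])$. Apply the multivariate and Hilbert space central
limit theorems to $\G_n\psi_{a,D^*_\alpha}$. The sets $\{D_\alpha^*=a\}$ are nested in
$\alpha$. Hence the covariance is $\rho_a^{-1}\{\min(s,s')-ss'\}$, where
$s=s_a(D^*_\alpha)$ and $s'=s_a(D^*_{\alpha'})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
Now $\cH$ is the space of polynomials of degree at most $d$, on which $\|\cdot\|$ and
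$\|\cdot\|_\infty$ are equivalent. By \eqref{eq:remez},
\begin{equation}\label{eq:polysmall}
\Pr\{|f(X)|\le t\}\le C(t/\|f\|_\infty)^{1/d}.
\end{equation}
This and a volume argument give Lemma~\ref{lem:net}, and hence Lemma~\ref{lem:equi}.
The proof of Theorem~\ref{thm:sup}(i) uses only the net and strong convexity, so it
also applies.

If $\|f_\theta\|_\infty<1$, the hinge risk is affine near $f_\theta$, and again
$2\lambda f_\theta=g_\alpha$, where $g_\alpha=\E\,w_AA\,K(X,\cdot)$. If $g_\alpha$ were
zero, then $\alpha\rho_1\int U\pi_1=(1-\alpha)\rho_{-1}\int U\pi_{-1}$ for all
$U\in\cH$. The choice $U=1$ shows that the two coefficients are equal, and hence
positive. All moments up to degree $d$ would then agree, contrary to assumption. Thus
$\|f_\theta\|_\infty\ge c$, as in Lemma~\ref{lem:pop}(iii). Repeat the proof of
Theorem~\ref{thm:main} with \eqref{eq:polysmall} in place of
Theorem~\ref{thm:small}. It gives $\dis(\fh_\theta,f_\theta)\le Cn^{-\eps/d}$, and
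therefore a polynomially small remainder.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:band}]
Let $T_n=\max_a\sup_{\theta\in[0,1]\times\Lambda_n}|Z_{n,a}(\theta)|$. Assign to each
$f_\theta$, $\theta\in[0,1]\times\Lambda_n$, a nearest element $g$ of $\cN_n$. Let
$Y_i\in\R^N$, where $N\le4e^V$, have coordinates $\pm\psi_{a,g}(A_i,X_i)$ for these $g$
and both $a$. Put $\delta=V^{-2}$. By Lemma~\ref{lem:equi} and by \eqref{eq:both} for
both choices of $\xi$,
\begin{equation}\label{eq:max}
T_n=\max_j\frac1{\sqrt n}\sum_iY_{ij}+o_P(\delta),\qquad
T_n^*=\max_j\frac1{\sqrt n}\sum_i(\xi_i-1)Y_{ij}+o_P(\delta).
\end{equation}
Let $\Gamma$ be a centered Gaussian vector with the covariance of $Y_1$, and put
$\Gamma^*=\max_j\Gamma_j$.

We first show that $\Gamma^*$ does not concentrate on short intervals. Take any
$\lambda\in\Lambda_n$. Equation \eqref{eq:foc} with $q=K(x,\cdot)$ shows that
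$f_{0,\lambda}\le0\le f_{1,\lambda}$. Each $f_{\alpha,\lambda}$ is nonzero and
analytic, so its zero set is null. By \eqref{eq:holder}, $s_1(f_{\alpha,\lambda})$
therefore moves continuously from $0$ to $1$ and takes the value $1/2$. Consequently
some coordinate $\Gamma_{j_0}$ has variance at least $1/5$, and
$\Gamma^*\ge|\Gamma_{j_0}|$. The coordinates with standard deviation below $1/V$ have
maximum $O_P(V^{-1/2})$. With probability tending to one, they do not attain
$\Gamma^*$. Nazarov's inequality (Chernozhukov et al., 2017) states that the maximum of
$N$ centered jointly Gaussian variables with standard deviations at least $s$ has
density at most $(\sqrt{2\log N}+2)/s$. Applying it to the remaining coordinates gives
\begin{equation}\label{eq:anti}
\sup_t\Pr(|\Gamma^*-t|\le4\delta)\le o(1)+C\delta V^{3/2}\to0 .
\end{equation}

We now use the smooth maximum argument of Chatterjee (2005) and Chernozhukov et al.\
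(2013). Put $b=\delta^{-1}\log N$ and $\mathcal M(y)=b^{-1}\log\sum_je^{by_j}$, so that
$0\le\mathcal M(y)-\max_jy_j\le\delta$. Let
$\varphi_t(y)=\varphi[\{\mathcal M(y)-t\}/\delta]$, where $\varphi$ is a fixed smooth
nonincreasing function equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For
$k=1,2,3$, the absolute values of the partial derivatives of $\mathcal M$ of order $k$
sum to at most $Cb^{k-1}$. The corresponding sums for $\varphi_t$ are thus at most
$CV^9$.

The $Y_{ij}$ are uniformly bounded and $\E\max_j|\Gamma_j|^3\le CV^{3/2}$. Replacing the
$Y_i$ one at a time by independent copies of $\Gamma$, and using a third-order Taylor
expansion, gives
\[
\sup_t\Big|\E\,\varphi_t\Big(n^{-1/2}\sum_iY_i\Big)-\E\,\varphi_t(\Gamma)\Big|
\le CV^{11}/\sqrt n\to0 .
\]
Given the data, the same argument replaces the variables $\xi_i-1$ by standard normal
variables at a cost of at most $CV^9/\sqrt n$. The resulting Gaussian vector has
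covariance $n^{-1}\sum_iY_iY_i^\intercal$. By \eqref{eq:bern}, this differs from the
covariance of $\Gamma$ by $O_P\{(V/n)^{1/2}\}$ uniformly over the entries. Gaussian
interpolation bounds the corresponding change in the expectation of $\varphi_t$ by
$CV^9$ times this difference, which is $o_P(1)$ uniformly in $t$.

Combining these bounds with \eqref{eq:max} and \eqref{eq:anti}, we obtain
\[
\sup_t|\Pr(T_n\le t)-\Pr(\Gamma^*\le t)|\to0,\qquad
\sup_t|\Pr(T_n^*\le t\mid\text{data})-\Pr(\Gamma^*\le t)|\xrightarrow{P}0 .
\]
For each small $\eps>0$, the second statement places $\widehat c$ between the
$(1-\tau-\eps)$- and $(1-\tau+\eps)$-quantiles of $\Gamma^*$ with probability tending to
one. The first statement and \eqref{eq:anti} then give
$\Pr(T_n\le\widehat c)\to1-\tau$.
\end{proof}

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Boucheron, S., G. Lugosi, and P. Massart (2013). \emph{Concentration Inequalities}.
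Oxford University Press.

Bousquet, O. and A. Elisseeff (2002). Stability and generalization. \emph{Journal of
Machine Learning Research} 2, 499--526.

Brudnyi, Yu. A. and M. I. Ganzburg (1973). On an extremal problem for polynomials in
$n$ variables. \emph{Mathematics of the USSR-Izvestiya} 7, 345--356.

Cabannes, V. and S. Vigogna (2022). A case of exponential convergence rates for SVM.
arXiv:2205.10055.

Campbell, G. (1994). Advances in statistical methodology for the evaluation of
diagnostic and laboratory tests. \emph{Statistics in Medicine} 13, 499--508.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Chen, Q., V. Syrgkanis, and M. Austern (2022). Debiased machine learning without
sample-splitting for stable estimators. arXiv:2206.01825.

Chernozhukov, V., D. Chetverikov, and K. Kato (2013). Gaussian approximations and
multiplier bootstrap for maxima of sums of high-dimensional random vectors.
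\emph{Annals of Statistics} 41, 2786--2819.

Chernozhukov, V., D. Chetverikov, and K. Kato (2014). Anti-concentration and honest,
adaptive confidence bands. \emph{Annals of Statistics} 42, 1787--1818.

Chernozhukov, V., D. Chetverikov, and K. Kato (2017). Detailed proof of Nazarov's
inequality. arXiv:1711.10696.

Christmann, A. and R. Hable (2013). On the consistency of the bootstrap approach for
support vector machines and related kernel based methods. arXiv:1301.6944.

Hable, R. (2012). Asymptotic normality of support vector machine variants and other
regularized kernel methods. \emph{Journal of Multivariate Analysis} 106, 92--117.

Hsu, Y.-C. and R. P. Lieli (2021). Inference for ROC curves based on estimated
predictive indices. arXiv:2112.01772.

Jiang, B., X. Zhang, and T. Cai (2008). Estimating the confidence interval for
prediction errors of support vector machine classifiers. \emph{Journal of Machine
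Learning Research} 9, 521--540.

Koo, J.-Y., Y. Lee, Y. Kim, and C. Park (2008). A Bahadur representation of the linear
support vector machine. \emph{Journal of Machine Learning Research} 9, 1343--1368.

Laber, E. B. and S. A. Murphy (2011). Adaptive confidence intervals for the test error
in classification. \emph{Journal of the American Statistical Association} 106,
904--913.

Luckett, D. J., E. B. Laber, S. S. El-Kamary, C. Fan, R. Jhaveri, C. M. Perou,
F. M. Shebl, and M. R. Kosorok (2018). Receiver operating characteristic curves and
confidence bands for support vector machines. arXiv:1807.06711.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution.
\emph{Annals of Statistics} 9, 1135--1151.

Steinwart, I. and A. Christmann (2008). \emph{Support Vector Machines}. Springer.

Steinwart, I., D. Hush, and C. Scovel (2006). An explicit description of the
reproducing kernel Hilbert spaces of Gaussian RBF kernels. \emph{IEEE Transactions on
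Information Theory} 52, 4635--4643.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Veropoulos, K., C. Campbell, and N. Cristianini (1999). Controlling the sensitivity of
support vector machines. In \emph{Proceedings of the International Joint Conference on
AI}, 55--60.

Zhou, D.-X. (2002). The covering number in learning theory. \emph{Journal of
Complexity} 18, 739--767.
\endgroup

\end{document}
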